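# Universality of Large Margin Classifiers for Exponential Rates: Dominated Models and Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A label $Y\in\{-1,1\}$ is to be predicted from an instance $X$ in a Polish space, given $n$ independent copies of $(X,Y)$. Minimizers of

$$\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|^2$$

are known to have exponentially small excess risk under certain separation conditions. We prove converse statements for the hinge loss. If any method converges exponentially on a dominated family of distributions, then so does the support vector machine with one suitable kernel, for every $\lambda$ below a distribution dependent threshold. For dominated families we also show that the supremum of the exponents a single rule can guarantee is the least Chernoff information between members with conflicting Bayes classifiers.

Next, consider a measurable concept class that can be learned at rate $o(1/n)$ under every realizable distribution. We construct a weighted $\ell_1$ norm whose maximal margin classifier learns it exponentially fast. Under an arbitrary distribution, and for all small enough $\lambda$, the penalized classifier is as good as the best concept outside an event of exponentially small probability. Kernels do not suffice here: for lines in the plane, no kernel expansion attains the rate $o(1/n)$ under every realizable distribution.

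## 1 Introduction

Let $S$ be a Polish space and $P$ the law of a pair $(X,Y)$ in $S\times\{-1,1\}$. We write $\Pi$ for the law of $X$ and $\eta(x):=\mathbb E(Y|X=x)$. The data $(X_i,Y_i)$, $i\le n$, are independent with law $P$. The risk of a function $f$ is

$$R(f):=P\{(x,y):y\ne\operatorname{sign}f(x)\},\qquad \operatorname{sign}0:=1,$$

and $R_*$ is its least possible value. A *Bayes classifier* is a Borel function $g:S\to\{-1,1\}$ with $R(g)=R_*$. A *rule* $\hat g$ is a sequence of universally measurable $\{-1,1\}$-valued functions $\hat g_n$ of the data and of $x$. Its *exponent* at $P$ is

$$\beta(\hat g,P):=\liminf_{n\to\infty}-\frac1n\log\big(\mathbb ER(\hat g_n)-R_*\big).$$

Let $\mathcal H$ be a Banach space of Borel functions on $S$ with $\sup_x|f(x)|\le\|f\|$. The basic example is the reproducing kernel Hilbert space $\mathcal H_K$ of a kernel with $K(x,x)\le1$. For $\lambda>0$, let $\hat f_{n,\lambda}$ minimize

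$$\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|^2,\qquad f\in\mathcal H. \tag{1}$$

Unless stated otherwise, $\ell(u)=(1-u)_+$ is the hinge loss. The maximal margin classifier $\hat f_{n,0}$ is a function of least norm with $Y_if(X_i)\ge1$ for all $i$, or zero if these constraints are infeasible.

Koltchinskii and Beznosova [14] proved that (1) has a positive exponent for a Hilbert norm, the logit loss $\ell(u)=\log_2(1+e^{-u})$, and small fixed $\lambda$. Their main assumptions are that $\eta$ is Lipschitz and almost surely bounded away from zero. These force a *corridor*: up to $\Pi$-null sets, $\{\eta>0\}$ and $\{\eta<0\}$ lie at a positive distance from each other. They took their result as a sign that the factors governing such classifiers were not yet understood.

We ask how much of exponential convergence this mechanism accounts for. If some method converges exponentially in a given problem, does (1) do so as well, for an appropriate norm? We show that it does in two general settings, for all $\lambda$ below a threshold depending on $P$, as in [14].

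The first setting is an arbitrary dominated family of distributions, with no smoothness, noise or entropy assumptions. Here a Hilbert norm suffices, and exponential convergence implies a corridor in the distance defined by the kernel. The second setting is a measurable concept class with unrestricted marginals. Here a weighted $\ell_1$ norm suffices, while kernels may fail. In both cases the norm is built from the family or the class. We make no claim about computational efficiency, or about other undominated families.

Exponential rates for plug-in rules are due to Audibert and Tsybakov [2]. Later sufficient conditions cover stochastic gradient methods [16], multiclass problems [19], and the hinge loss [6]. Bousquet, Hanneke, Moran, van Handel and Yehudayoff [5] characterized the concept classes that admit exponential rates without noise, and Hanneke and Moran [9] treated arbitrary noise. Their rules aggregate winning strategies of infinite games, and [5] contrasts this general theory with results that rest on margin assumptions.

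There were reasons to doubt that a method as simple as (1) could replace these rules. Empirical risk minimization with arbitrary tie breaking is exponentially fast only for finite classes [10]. Many learnable classes also have no embedding with a margin uniform over the class [3, 1]. Our results are possible because the margin may depend on $P$.

## 2 Main Results

A family $\mathcal P$ of distributions is *dominated* if all its marginals $\Pi$ have densities with respect to one $\sigma$-finite measure $\mu$. This includes all families with Lebesgue densities and all families on a countable $S$.

**Theorem 1.** *For a dominated family $\mathcal P$, the following are equivalent.*

*(i) There are countably many rules such that, for every $P\in\mathcal P$, one of them has a positive exponent at $P$.*

*(ii) Some countable set contains a Bayes classifier of every $P\in\mathcal P$.*

*(iii) There is a Borel kernel $K$, with $K(x,x)\le1$ and $\mathcal H=\mathcal H_K$ separable, such that every $P\in\mathcal P$ has a number $\lambda^+(P)>0$ for which*

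$$\mathbb P\{R(\hat f_{n,\lambda})>R_*\}\le\exp\{-\lambda^5n/128\},\qquad 0<\lambda\le\lambda^+(P),\quad n\ge n_0(\lambda).$$

*If these conditions hold, $K$ can be chosen so that, in addition, for every $P\in\mathcal P$:*

*(a) $P$ has a corridor in the pseudometric $d_K(x,x'):=\|K(x,\cdot)-K(x',\cdot)\|$, and $S$ is totally bounded in $d_K$;*

*(b) if $R_*=0$, the maximal margin classifier has a positive exponent at $P$;*

*(c) if $|\eta|$ is almost surely bounded away from $0$ and $1$, the conclusion of (iii) also holds at $P$ for the logit loss.*

Allowing countably many rules in (i) covers methods whose tuning parameter must fall in an interval depending on $P$. For location families the corridor is Euclidean, whatever method is used.

**Corollary 1.** *Let $X$ have a Lebesgue density on $\mathbb R^d$, and let $P_v$ be the law of $(X+v,Y)$. If $\{P_v:|v|\le1\}$ satisfies (i), then $P$ has a corridor in the Euclidean distance.*

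We next determine how large an exponent can be. Let $p(x,y)$ be the density of $P$ with respect to the product of $\mu$ and counting measure, and put $\varphi_P(x):=p(x,1)-p(x,-1)$. Say that $P$ and $Q$ *conflict* if $\mu\{\varphi_P\varphi_Q<0\}>0$. Their Chernoff information is

$$I(P,Q):=-\log\inf_{0<s<1}\int p^{1-s}q^s.$$

**Theorem 2.** *For every nonempty dominated family $\mathcal P$,*

$$\sup_{\hat g}\ \inf_{P\in\mathcal P}\beta(\hat g,P)=\inf\{I(P,Q):P,Q\in\mathcal P\text{ conflict}\},$$

*where the supremum is over all rules and $\inf\emptyset=\infty$.*

Formulas of this kind occur in large deviation minimax theory [17]. Here no compactness or convexity is needed, because the limit in $n$ is taken separately at each $P$. The rule in the proof is not of the form (1).

**Example.** Let $P$ and $Q$ have the same marginal. Suppose their regression functions equal $\delta$ and $-\delta$ on a set of mass $\pi$ and agree elsewhere. Then $I(P,Q)=-\log(1-\pi+\pi\sqrt{1-\delta^2})$, which is about $\pi\delta^2/2$ for small $\delta$. A product of this form also enters the exponent of [14].

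We now drop domination. As in [5], a *measurable class* is a nonempty set $\mathcal C=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)\in\{-1,1\}$ is Borel. Put $R_{\mathcal C}:=\inf_{h\in\mathcal C}R(h)$, and call $P$ *realizable* if $R_{\mathcal C}=0$.

A *Littlestone tree* of depth $k\le\infty$ assigns a point $x_v\in S$ to each word $v$ in $\{-1,1\}$ of length less than $k$. It is required that, for every finite word $y_1\dots y_j$ with $j\le k$, some $h\in\mathcal C$ satisfies $h(x_{y_1\dots y_{i-1}})=y_i$ for all $i\le j$.

**Theorem 3.** *For a measurable class $\mathcal C$, the following are equivalent.*

*(i) Some rule has $\mathbb ER(\hat g_n)=o(1/n)$ for every realizable $P$.*

*(ii) $\mathcal C$ has no infinite Littlestone tree.*

*(iii) There is a Banach space $\mathcal H$, with universally measurable versions of $\hat f_{n,\lambda}$, $\lambda\ge0$, such that (a)–(c) hold.*

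*(a) For every realizable $P$ there is $\beta>0$ such that $\mathbb P\{R(\hat f_{n,0})>0\}\le e^{-\beta n}$ for all large $n$.*

*(b) For every distribution $P$ there is $\lambda^+(P)>0$ such that*

$$\mathbb P\{R(\hat f_{n,\lambda})>R_{\mathcal C}\}\le\exp\{-\lambda^5n/128\},\qquad 0<\lambda\le\lambda^+(P),\quad n\ge n_0(P,\lambda).$$

*(c) For every positive sequence $b_n=o(n)$ there is a choice $\hat\lambda_n$, computed from the data, such that for every $P$*

$$\mathbb P\{R(\hat f_{n,\hat\lambda_n})>R_{\mathcal C}\}\le e^{-b_n}\ \text{ for all large }n,\qquad \mathbb ER(\hat f_{n,\hat\lambda_n})\to R_*.$$

The equivalence of (i) and (ii) is from [5]; the new assertion is that they imply (iii). For infinite $\mathcal C$, no single rule approaches $R_{\mathcal C}$ exponentially fast under every $P$ [9]. Hence the dependence of $\lambda^+$ on $P$ cannot be removed, and the rate in (c) is optimal.

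The norm is explicit. Let $G$ be the closure of $\mathcal C$ in the compact space $\{-1,1\}^S$. Put $G^{(0)}:=G$, let $G^{(\alpha+1)}$ be the set of limit points of $G^{(\alpha)}$, and take intersections at limit ordinals. Under (ii), $G^{(\alpha_0)}=\emptyset$ for a countable ordinal $\alpha_0$ (Lemma 4). The Cantor–Bendixson rank $\operatorname{rk}g$ is the $\alpha$ for which $g\in G^{(\alpha)}\setminus G^{(\alpha+1)}$.

Choose $c_\alpha>0$, $\alpha<\alpha_0$, with sum at most $1$. Let $e_1,e_2,\dots$ list the functions $2I_A-1$, where $A$ runs over a countable algebra generating the Borel sets. On the disjoint union $D$ of $G$ and $\{e_j\}$, define

$$w(g):=1+\sum_{\alpha>\operatorname{rk}g}c_\alpha\quad(g\in G),\qquad w(e_j):=j+2.$$

Then $\mathcal H$ consists of the sums $f_a:=\sum_{g\in D}a_gg$ with $|a|_w:=\sum_gw(g)|a_g|<\infty$, and

$$\|f\|:=\inf\{|a|_w:f_a=f\}. \tag{2}$$

On $G$ this is the $\ell_1$ penalty familiar from boosting, with a small discount for concepts of higher rank. The idea of building a norm from derived sets comes from renorming theory [8]. These ranks have also been used in inductive inference [15].

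The last theorem shows that a kernel cannot replace (2). Let $S=\mathbb R^2$, and let $\mathcal C$ consist of the functions equal to $-1$ on a nonvertical line and $+1$ elsewhere. Two points determine a line, so $\mathcal C$ satisfies condition (ii) of Theorem 3.

**Theorem 4.** *Let $K_1,K_2,\dots$ be any real Borel functions on $\mathbb R^2\times\mathbb R^2$. Consider a rule $\hat g_n=\operatorname{sign}\hat f_n$ with*

$$\hat f_n=\sum_{j\le J}\sum_{i\le n}a_{ij}K_j(X_i,\cdot),$$

*where $J<\infty$ and the $a_{ij}$ are measurable functions of the data. There is a distribution, realizable by the class of lines, for which $\limsup_n n\,\mathbb ER(\hat g_n)\ge1/12$.*

This covers every method obeying a representer theorem, with any loss, offset or tuning, and with kernels selected from a countable list.

## 3 Proofs

Write $L(f):=\mathbb E\ell(Yf(X))$, let $L_n$ be its empirical version, and put $L_\lambda(f):=L(f)+\lambda\|f\|^2$. Call $f$ *$\lambda$-good* if $L_\lambda(f)\le\inf_{\mathcal H}L_\lambda+\lambda^2$. With independent random signs $\varepsilon_i$, let

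$$\hat\rho_n:=\mathbb E_\varepsilon\sup_{\|f\|\le1}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(X_i)\Big|,\qquad\rho_n:=\mathbb E\hat\rho_n.$$

For a separable $\mathcal H_K$, the estimators and the suprema over finite samples used below are measurable by standard arguments. For the space (2), this is checked in the proof of Theorem 3.

**Lemma 1.** *Let $\ell$ be the hinge or logit loss, and let $r,t>0$. With probability at least $1-e^{-nt^2/2}$,*

$$\sup_{\|f\|\le r}|L_n(f)-L(f)|\le r(8\rho_n+2t).$$

*If $\rho_n\le\lambda^{5/2}/32$, then $\hat f_{n,\lambda}$ is $\lambda$-good with probability at least $1-\exp\{-\lambda^5n/128\}$.*

*Proof.* Both losses are $2$-Lipschitz and have $\ell(0)=1$. The supremum is at most $Z:=\mathbb E'\sup_{\|f\|\le r}|L_n(f)-L_n'(f)|$, where the prime refers to an independent sample. Symmetrization and contraction give $\mathbb EZ\le8r\rho_n$. Changing one observation changes $Z$ by at most $4r/n$, so the bounded difference inequality proves the first claim.

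Comparison with $f=0$ shows that both (1) and $L_\lambda$ may be minimized over the ball of radius $r=\lambda^{-1/2}$. With $t=\lambda^{5/2}/8$ we have $2r(8\rho_n+2t)\le\lambda^2$, which proves the second claim. ∎

For the hinge loss, $L(g)=2R(g)$ whenever $g$ is $\{-1,1\}$-valued. Conditioning on $X$ gives the inequalities (see [20])

$$L(f)-2R_*\ \ge\ \int|\eta|\,(1-f\operatorname{sign}\eta)_+\,d\Pi\ \ge\ R(f)-R_*. \tag{3}$$

The following property of the norm turns approximate optimality into exact optimality of the sign.

**(M)** For every $P$ and every bounded sequence $(f_k)$ in $\mathcal H$, there is $f\in\mathcal H$ with $L(f)\le\limsup L(f_k)$ such that either $\|f\|<\limsup\|f_k\|$ or $\liminf\|f_k-f\|_\infty=0$.

**Lemma 2.** *Let $\ell$ be the hinge loss. Suppose that $\mathcal H$ satisfies (M) and contains a Bayes classifier of $P$. Then, for all small $\lambda$, every $\lambda$-good $f$ has $R(f)=R_*$. If also $R_*=0$ and $\rho_n\to0$, then $\mathbb P\{R(\hat f_{n,0})>0\}\le e^{-\beta n}$ for some $\beta>0$ and all large $n$.*

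*Proof.* Let $r:=\inf\{\|f\|:L(f)=2R_*\}<\infty$. We claim that, for some $\varepsilon>0$,

$$\|f\|^2\le r^2+\varepsilon\ \text{ and }\ L(f)\le2R_*+\varepsilon\quad\Longrightarrow\quad R(f)=R_*. \tag{4}$$

Otherwise, take a counterexample $f_k$ for each $\varepsilon=1/k$, and let $f$ be given by (M). Then $L(f)=2R_*$, so $\|f\|\ge r\ge\limsup\|f_k\|$. Therefore $\|f_k-f\|_\infty<1$ for some $k$. By (3), $f\operatorname{sign}\eta\ge1$ almost everywhere on $\{\eta\ne0\}$. Hence $R(f_k)=R_*$, a contradiction.

A $\lambda$-good $f$ satisfies $L(f)+\lambda\|f\|^2\le2R_*+\lambda r^2+\lambda^2$. Since $L(f)\ge2R_*$, both conditions in (4) hold for small $\lambda$.

If $R_*=0$, a function with $L(f)=0$ almost surely satisfies all the margin constraints. Thus $\|\hat f_{n,0}\|^2\le r^2+\varepsilon$ and $L_n(\hat f_{n,0})=0$ almost surely. By Lemma 1, $L(\hat f_{n,0})\le\varepsilon$ outside an event of exponentially small probability, and (4) applies. ∎

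**Lemma 3.** *A dominated family without conflicting pairs has a common Bayes classifier. If $P$ and $Q$ conflict, every rule satisfies $\beta(\hat g,P)\wedge\beta(\hat g,Q)\le I(P,Q)$.*

*Proof.* We may assume that $\mu$ is finite. Among countable unions of sets $\{\varphi_P>0\}$, choose a set $A$ of maximal measure. Up to null sets, $A$ contains every $\{\varphi_P>0\}$. In the absence of conflicts it meets every $\{\varphi_P<0\}$ in a null set. So $2I_A-1$ is a common Bayes classifier.

The excess risk of a classifier $g$ under $P$ is $\int(-g\varphi_P)_+d\mu$. If $P$ and $Q$ conflict, the two excess risks of any $g$ sum to at least

$$\Delta:=\int_{\{\varphi_P\varphi_Q<0\}}|\varphi_P|\wedge|\varphi_Q|\,d\mu>0.$$

The two expected excess risks of a rule therefore sum to at least $\Delta\int p^{\otimes n}\wedge q^{\otimes n}$. Chernoff's theorem [7] states that $-n^{-1}\log\int p^{\otimes n}\wedge q^{\otimes n}\to I(P,Q)$. ∎

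We will use two facts about the total variation distance $\mathrm{TV}(P,Q)=1-\int p\wedge q$. First, $I(P,Q)\le-\log(1-\mathrm{TV}(P,Q))$, because $p^{1-s}q^s\ge p\wedge q$. Second, $L_1$ is separable, so a dominated family splits into countably many parts of arbitrarily small diameter.

**Proof of Theorem 1.** Taking $\lambda=1/k$, $k\ge1$, shows that (iii) implies (i).

Assume (i). For each of the given rules and each $k$, consider the distributions at which its exponent exceeds $1/k$. Split them into countably many parts of diameter at most $1-e^{-1/k}$. Within a part, $I(P,Q)\le1/k$. By Lemma 3 the part has no conflicts, and so it has a common Bayes classifier. This proves (ii).

Assume (ii). Enlarge the countable set to a sequence of classifiers $g_1,g_2,\dots$ generating the Borel sets. Let $\mathcal A_k$ be the finite partition generated by $g_1,\dots,g_k$, and put

$$K(x,x'):=\sum_{k\ge1}\gamma_k\sum_{C\in\mathcal A_k}I_C(x)I_C(x'),\qquad\gamma_k:=2^{-k^2}.$$

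The space $\mathcal H_K$ is separable, contains every $g_j$, and is dense in every $L_1(\Pi)$. Also $\rho_n\le n^{-1/2}$.

A bounded sequence in $\mathcal H_K$ has a weakly convergent subsequence. This subsequence converges pointwise and boundedly, so its risks $L$ converge. It converges in norm unless the norm drops in the limit. Thus (M) holds, and Lemmas 1 and 2 give (iii) and (b).

The cells of $\mathcal A_k$ have squared $d_K$-diameter at most $2\sum_{l>k}\gamma_l$, while $g_j(x)\ne g_j(x')$ implies $d_K(x,x')^2\ge2\gamma_j$. This proves (a).

For (c), let $\ell$ be the logit loss. The conditional risk is convex and is minimized at $f_*:=\log\frac{1+\eta}{1-\eta}$. By assumption, $m\le|f_*|\le M$ almost surely for some constants $0<m\le M$.

The elements of $\mathcal H_K$ are the limits $f=\lim u_k$, where $u_0=0$, each $u_k$ is constant on the cells of $\mathcal A_k$, and

$$\mathcal E(u):=\sum_{k\ge1}\gamma_k^{-1}\sum_{C\in\mathcal A_k}(u_k-u_{k-1})^2(C)<\infty.$$

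Moreover, $\|f\|^2$ is the least such $\mathcal E(u)$. Let $u$ be the unique minimizer of $L(\lim u_k)+\lambda\mathcal E(u)$, so that $f_\lambda:=\lim u_k$ minimizes $L_\lambda$. Truncating all $u_k$ to $[-M,M]$ increases neither term. Hence $|u_k|\le M$.

Let $g_j$ be a Bayes classifier, and fix $k\ge j$ with $2^{1-k}M\le m/8$. Take $C\in\mathcal A_k$ with $\Pi(C)>0$ and, say, $g_j=1$ on $C$. Replace $u_l$ by $u_l\vee m$ on $C$ for all $l\ge k$. This does not increase the risk, since $f_*\ge m$ almost everywhere on $C$. The term of $\mathcal E$ indexed by $(k,C)$ increases by at most $4M^2/\gamma_k$.

Put $v_l:=(m-u_l)_+$. The increments of $u_l\vee m$ and of $-v_l$ have the same sign and add up to the increments of $u_l$. Each later squared increment inside $C$ therefore decreases by at least $(v_l-v_{l-1})^2$. Minimality of $u$ gives

$$\sum_{l>k}\gamma_l^{-1}\sum_{C'\in\mathcal A_l,\ C'\subset C}(v_l-v_{l-1})^2(C')\le\frac{4M^2}{\gamma_k}.$$

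Since $\sum_{l>k}\gamma_l\le4^{-k}\gamma_k$, the Cauchy–Schwarz inequality yields

$$|(m-f_\lambda(x))_+-v_k(C)|\le2^{1-k}M\le m/8,\qquad x\in C.$$

This holds for every $\lambda$. As $\lambda\to0$, density gives $L(f_\lambda)\to L(f_*)$, and strong convexity on $[-M,M]$ gives $f_\lambda\to f_*$ in $L_2(\Pi)$. For small $\lambda$, therefore, $(m-f_\lambda)_+\le m/4$ somewhere in $C$. It follows that $f_\lambda\ge m/2$ throughout $C$.

Negative cells are symmetric, and $\mathcal A_k$ is finite. So $g_jf_\lambda\ge m/2$ almost surely for all small $\lambda$. A $\lambda$-good $f$ satisfies $\lambda\|f-f_\lambda\|^2\le L_\lambda(f)-L_\lambda(f_\lambda)\le\lambda^2$. Once $\sqrt\lambda<m/2$, its sign is a Bayes classifier. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** Let $g_1,g_2,\dots$ be given by (ii). Translation is continuous in $L_1$, so the set of $v$ for which $g_j$ is a Bayes classifier of $P_v$ is closed. By Baire's theorem, for some $j$ this set contains an open ball $B$ of radius $r>0$.

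Let $S_\pm$ be the set of $x$ such that $g_j=\pm1$ almost everywhere on $x+B$. By Fubini's theorem, $S_\pm$ contains almost all of $\{\pm\varphi_P>0\}$. If $x\in S_+$ and $x'\in S_-$, the balls $x+B$ and $x'+B$ are disjoint. Hence $|x-x'|\ge2r$. ∎

**Proof of Theorem 2.** Denote the right side by $I_*$. Lemma 3 bounds the left side by $I_*$. For the reverse inequality we combine truncated likelihood ratios [11] with pairwise testing in the manner of [4].

Let $0<b<b'<b''<I_*$. Choose $\tau\in(0,1/2)$ with $(1-2\tau)b''\ge b'$. Then choose $M>0$ and $0<\varepsilon\le1-e^{-b}$ such that

$$e^{-b'}+e^{-\tau M}+\varepsilon e^M\le e^{-b}.$$

Split $\mathcal P$ into parts $\mathcal P_1,\mathcal P_2,\dots$ of diameter at most $\varepsilon$. Within a part $I(P,Q)\le b$, so there are no conflicts.

For each pair $i<j$ such that some $P\in\mathcal P_i$ conflicts with some $Q\in\mathcal P_j$, fix such $P$ and $Q$. There is $s_0\in(0,1)$ with $\int p^{1-s_0}q^{s_0}\le e^{-b''}$. For $s:=(1-2\tau)s_0+\tau\in[\tau,1-\tau]$, Hölder's inequality gives $\int p^{1-s}q^s\le e^{-b'}$.

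Let $T$ be $\log(q/p)$ truncated to $[-M,M]$, with $T=0$ where both densities vanish. Both $\int e^{sT}dP$ and $\int e^{-(1-s)T}dQ$ are at most $e^{-b'}+e^{-\tau M}$. Consequently,

$$\int e^{sT}dP'\le e^{-b}\quad(P'\in\mathcal P_i),\qquad\int e^{-(1-s)T}dQ'\le e^{-b}\quad(Q'\in\mathcal P_j).$$

Eliminate $i$ if $\sum_{l\le n}T(X_l,Y_l)\ge0$, and eliminate $j$ otherwise. By Markov's inequality, this test eliminates the part containing the true distribution with probability at most $e^{-bn}$.

Run all these tests with $i<j\le n$. The surviving parts among the first $n$ contain no conflicting pair. Output a common Bayes classifier for their union, fixed in advance for each possible set of survivors. If the true distribution lies in $\mathcal P_i$ and $n\ge i$, the expected excess risk is at most $ne^{-bn}$. ∎

We turn to concept classes. For a finite sequence $s$ of labeled points, let $G_s$ be the set of $g\in G$ that agree with $s$. These sets are closed and open, and they form a base of $G$. Also, $G_s$ is nonempty exactly when it meets $\mathcal C$.

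We use three facts from [12]. Analytic sets are universally measurable. An analytic set with analytic complement is Borel. A well-founded analytic relation on a Polish space has countable rank (Theorem 31.1 there). The last fact is used in a similar way in [5]. Part (d) below is a form of Talagrand's Glivenko–Cantelli criterion [18], for which we give a direct proof.

**Lemma 4.** *Let $\mathcal C$ be a measurable class with no infinite Littlestone tree.*

*(a) $G^{(\alpha_0)}=\emptyset$ for some countable $\alpha_0$.*

*(b) For countable $\alpha$ and $k\ge1$, the set $\{s:|G_s\cap G^{(\alpha)}|\ge k\}$ is analytic. Every $g\in G$ is Borel.*

*(c) For every $\Pi$, the natural map $G\to L_1(\Pi)$ is continuous.*

*(d) If $N_n$ is the number of sign patterns of $G$ on $X_1,\dots,X_n$, then $n^{-1}\log N_n\to0$ in probability.*

*Proof.* Put $T_\alpha:=\{s:G_s\cap G^{(\alpha)}\ne\emptyset\}$. The set $T_0$ is a projection of a Borel set, so it is analytic. By compactness, $s\in T_{\alpha+1}$ exactly when $G_s\cap G^{(\alpha)}$ is infinite, and $T_\alpha=\bigcap_{\xi<\alpha}T_\xi$ at limit ordinals.

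(a) Extension by one level is an analytic relation on finite Littlestone trees. It is well founded by assumption, so its rank is countable.

We claim that a tree all of whose labeled paths lie in $T_\alpha$ has rank at least $\alpha$. If all paths lie in $T_{\alpha+1}$, append to each path $s$ a point at which two members of $G_s\cap G^{(\alpha)}$ differ. All paths of the extended tree lie in $T_\alpha$. This is the successor step of an induction on $\alpha$, and the limit step is immediate. Applying the claim to the empty tree proves (a).

(b) We have $|G_s\cap G^{(\alpha)}|\ge k$ exactly when some finite sequence of points has $k$ distinct labelings that extend $s$ to members of $T_\alpha$. Analyticity follows by induction on $\alpha$. If $\operatorname{rk}g=\alpha$, choose $s$ with $G_s\cap G^{(\alpha)}=\{g\}$. Then $g(x)=y$ exactly when $(s,(x,y))\in T_\alpha$. Both level sets of $g$ are analytic, so $g$ is Borel.

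(c) Let $B\subset G$ be the preimage of a closed subset of $L_1(\Pi)$. By dominated convergence, $B$ contains the limits of its convergent sequences. Let $H$ be the closure of $B$. We show that every $g\in H$ lies in $B$, by induction on its rank $\alpha$ in $H$. This rank is countable by (a).

Isolated points of $H$ lie in $B$. For $\alpha>0$, choose a closed and open set $U$ with $U\cap H^{(\alpha)}=\{g\}$. Choose nondecreasing $\alpha_k<\alpha$ with $\sup_k(\alpha_k+1)=\alpha$, and distinct points $g_k\in U\cap H^{(\alpha_k)}\setminus\{g\}$. They have rank less than $\alpha$, so they lie in $B$. Each of their cluster points lies in $U\cap H^{(\alpha)}$. Hence $g_k\to g$, and $g\in B$.

(d) Let $V_n$ be the largest size of a subsample shattered by $\mathcal C$. By Sauer's lemma it suffices to prove that $V_n/n\to0$ in probability. Suppose instead that $\mathbb P\{V_n\ge\varepsilon n\}\ge\varepsilon$ for some $\varepsilon>0$ and infinitely many $n$.

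Condition on this event, take the first shattered index set of size $m=\lceil\varepsilon n\rceil$, and list its points in random order. The first $k$ points have a density with respect to $\Pi^k$ that vanishes off the shattered tuples and is at most

$$\frac1\varepsilon\,\frac{n(n-1)\cdots(n-k+1)}{m(m-1)\cdots(m-k+1)}.$$

This bound tends to $\varepsilon^{-k-1}$. Along a diagonal subsequence, the densities converge in the weak-star topology of $L_\infty(\Pi^k)$ for every $k$. The limits are consistent probability densities concentrated on shattered tuples.

Kolmogorov's extension theorem now gives a sequence $x_1,x_2,\dots$ all of whose initial segments are shattered. Placing $x_{k+1}$ at every word of length $k$ produces an infinite Littlestone tree, a contradiction. ∎

**Proof of Theorem 3.** Property (a) implies (i). By [5], if $\mathcal C$ has an infinite Littlestone tree, then every rule has a realizable $P$ and $c>0$ with $\mathbb ER(\hat g_n)\ge c/n$ infinitely often. So (i) implies (ii).

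Assume (ii), and define $\mathcal H$ by (2). It is a quotient of a weighted $\ell_1$ space by a closed subspace. Its elements are Borel, and $\|f\|_\infty\le\|f\|$.

*Existence and measurability.* For $x\in S^n$ and a pattern $\sigma\in\{-1,1\}^n$ realized by $D$, let $w(x,\sigma)$ be the least weight of an element realizing it. If $G_{(x,\sigma)}\ne\emptyset$, this weight is attained at the elements of maximal rank, which form a nonempty finite set by compactness. Otherwise it is attained at the first suitable $e_j$. Let $\bar g_{x,\sigma}$ be the average of the elements attaining it. By Lemma 4(b), $w(x,\sigma)$ and $\bar g_{x,\sigma}(x')$ are universally measurable.

The restrictions to $x$ of the functions with $\|f\|\le r$ are exactly the vectors

$$\sum_\sigma b_\sigma\sigma,\qquad\sum_\sigma w(x,\sigma)|b_\sigma|\le r.$$

Such a vector is extended to $S$ by $\sum_\sigma b_\sigma\bar g_{x,\sigma}$, which has norm at most $r$. Thus (1) and the maximal margin problem reduce to finite dimensional convex programs. These depend only on the labels and the weights $w(x,\sigma)$, which take countably many values. Fixing a solution in each case gives universally measurable estimators. The same description shows that $\hat\rho_n$ and the variable $Z$ of Lemma 1 are universally measurable.

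*Rademacher averages.* For any $J$, the maximal inequality for finite classes gives

$$\hat\rho_n\le\sqrt{\frac{2\log(2N_n+2J)}{n}}+\frac1J.$$

Since $N_n\le2^n$, Lemma 4(d) implies $\rho_n\to0$.

*Property (M).* Let $(f_k)$ be bounded, and choose representations $f_k=f_{a^k}$ with $|a^k|_w\le\|f_k\|+1/k$. All limits in $k$ will be taken along a fixed free ultrafilter.

Regard the restriction of $a^k$ to $G$ as a signed measure, and take its weak-star limit in $C(G)^*$. This is a Radon measure. It is purely atomic, because $G$ is a countable union of Borel sets $\{\operatorname{rk}=\alpha\}$ whose compact subsets are finite. Denote its masses by $a_g$, and put $a_{e_j}:=\lim a^k_{e_j}$. Also let $b_g:=\lim a_g^k$ for $g\in G$.

Take finitely many $g\in G$, and disjoint closed and open neighborhoods $U_g$ in which all other points have smaller rank. On $U_g\setminus\{g\}$ we have $w\ge w(g)+c_{\operatorname{rk}g}$. Therefore

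$$\sum_{h\in U_g}w(h)|a_h^k|\ \ge\ w(g)\,|a^k(U_g)|+c_{\operatorname{rk}g}\,|a^k(U_g)-a^k_g|.$$

Sum over the chosen $g$, add the contributions of finitely many $e_j$, and pass to the limit in $k$. Then shrink the neighborhoods and enlarge the finite sets. This gives the key inequality

$$\lim|a^k|_w\ \ge\ |a|_w+\sum_{g\in G}c_{\operatorname{rk}g}\,|a_g-b_g|. \tag{5}$$

In particular $f:=f_a\in\mathcal H$. For bounded Borel $\psi$, the function $g\mapsto\int\psi g\,d\Pi$ is continuous on $G$ by Lemma 4(c). Also $\sum_{j>J}|a^k_{e_j}|\le|a^k|_w/J$. Hence $f_k\to f$ weakly in $L_1(\Pi)$. Since $L$ is convex and continuous on $L_1(\Pi)$, it follows that $L(f)\le\lim L(f_k)$.

Suppose that $\|f\|\ge\limsup\|f_k\|$. Then $|a|_w\ge\lim|a^k|_w$. By (5) these two numbers are equal, and $a_g=b_g$ for every $g\in G$. So $a^k\to a$ in each coordinate, and the norms converge. For every finite $F\subset D$ this gives

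$$\lim|a^k-a|_w\le2\sum_{g\notin F}w(g)|a_g|.$$

The right side can be made arbitrarily small. Thus $\lim\|f_k-f\|_\infty=0$, and (M) holds.

*Assertions (a) and (b).* By Lemma 4(c), the risk is continuous on $G$, so some $g\in G$ has $R(g)=R_{\mathcal C}$. If $R_{\mathcal C}=R_*$, then $g\in\mathcal H$ is a Bayes classifier and Lemma 2 applies. This proves (a).

The functions $e_j$ ensure that $\inf_{\mathcal H}L=2R_*$ for every $P$. By (3),

$$\sup\{R(f):f\text{ is }\lambda\text{-good}\}\to R_*\qquad(\lambda\to0). \tag{6}$$

Hence, for all small $\lambda$, every $\lambda$-good $f$ has $R(f)\le R_{\mathcal C}$. This follows from (6) if $R_{\mathcal C}>R_*$, and from Lemma 2 otherwise. Lemma 1 now gives (b).

*Assertion (c).* We choose $\lambda$ from the observed Rademacher average, as in Rademacher penalization [13]. Put $k_n:=\lceil(n/(b_n+\log n))^{1/6}\rceil$, so that $k_n\to\infty$. Let $\hat k$ be the largest $k\le k_n$ with $\hat\rho_n\le k^{-5/2}/64$, or $1$ if there is none. Set $\hat\lambda_n:=1/\hat k$.

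Consider the event on which $|\hat\rho_n-\rho_n|\le k_n^{-5/2}/64$ and $\hat f_{n,1/k}$ is $(1/k)$-good for every $k\le k_n$ with $\rho_n\le k^{-5/2}/32$. By bounded differences and Lemma 1, its complement has probability at most

$$(k_n+2)\exp\{-2^{-13}nk_n^{-5}\}\le e^{-b_n}/n$$

for large $n$. On this event, $\hat k$ exceeds a deterministic sequence tending to infinity, because $\rho_n\to0$. For large $n$ we also have $\rho_n\le\hat k^{-5/2}/32$ there, so the estimator is $\hat\lambda_n$-good. The preceding step and (6) give both claims of (c). ∎

**Proof of Theorem 4.** The obstruction is that a kernel is evaluated on pairs of points, and two points on a random line have a joint density.

For $\theta=(\theta_1,\theta_2)\in[0,1]^2$ and a discrete distribution $\pi$ on $[0,1]$, define $P_{\theta,\pi}$ as follows. Draw $U$ uniformly from $[0,1]$ and $T$ independently from $\pi$. Put $X=(U,\theta_1U+\theta_2+T)$, with $Y=-1$ exactly when $T=0$. This distribution is realizable.

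Fix $\pi$ and $n$, and let $\theta$ be uniform on $[0,1]^2$. Given $\theta$, draw the data from $P_{\theta,\pi}$, and draw an independent point $X'=(U',\theta_1U'+\theta_2)$ with $U'$ uniform. Write $X'_t:=X'+(0,t)$.

Since $U_i\ne U'$ almost surely, each pair $(X_i,X')$ has a Lebesgue density on $\mathbb R^4$. Translation of a measurable function is continuous locally in measure. Hence $K_j(X_i,X_t')\to K_j(X_i,X')$ in probability as $t\to0$. The expansion is almost surely finite, so $\hat f_n(X_t')\to\hat f_n(X')$ in probability. In particular, $\mathbb P\{\hat f_n(X')<0\le\hat f_n(X_t')\}\to0$. For all small $t>0$, therefore,

$$\mathbb P\{\hat g_n(X')=1\}+\mathbb P\{\hat g_n(X_t')=-1\}\ge1/2. \tag{7}$$

We now choose $1\ge t_1>t_2>\dots>0$ inductively. Let $\pi_k$ be the normalization of $\frac23\delta_0+\sum_{l<k}4^{-l}\delta_{t_l}$, and choose $t_k$ satisfying (7) for $\pi_k$ and $n=4^k$. Let $q_k(\theta)\in[0,2]$ be the corresponding left side of (7), conditionally on $\theta$. By the reverse Fatou lemma, some $\theta$ has $\limsup_kq_k(\theta)\ge1/2$.

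Fix this $\theta$, and take $P=P_{\theta,\pi}$ with $\pi=\frac23\delta_0+\sum_{l\ge1}4^{-l}\delta_{t_l}$. For $n=4^k$, the sample avoids all shifts $t_l$ with $l\ge k$ with probability

$$\Big(1-\frac4{3n}\Big)^n\ge\Big(\frac23\Big)^4>\frac16.$$

Conditionally on this event, it is a sample from $P_{\theta,\pi_k}$. The shifts $0$ and $t_k$ each have $\pi$-mass at least $1/n$. Hence $n\,\mathbb ER(\hat g_n)\ge q_k(\theta)/6$, and the theorem follows. ∎
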